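# Polytope-based dynamic quantization and the growth of the remote estimation error near the data-rate limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote state estimation for a detectable, non-Hurwitz linear system with bounded unknown inputs, over a noiseless channel with a fixed alphabet. Let $\delta$ be the excess of the data rate over its infimum. For small $\delta$, we construct a dynamic quantizer whose worst-case error is $O(\delta^{-m_0}+\delta^{-1}\ln^{\mu}(1/\delta))$. Here $m_0$ is the size of the largest Jordan block on the imaginary axis, and $\mu$ is an explicit function of the sizes of the unstable blocks. If the system is controllable from the unknown inputs, every scheme has error $\Omega(\delta^{-\max\{1,m_0\}})$, so the power of $\delta$ is optimal. Under the same assumption, the exponent $\mu$ is optimal among schemes with convex cells. For an unstable Jordan block of size $m$, the bound of order $\delta^{-m}$ given by the zonotopic scheme of Li and Chong is reduced to $\delta^{-1}\ln^{(m-1)/2}(1/\delta)$.

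## I. Introduction

A remote estimator that receives finitely many bits per second can only locate the state of a plant within a set. Dynamic quantization propagates this set through the plant model and subdivides it at each transmission. Two questions follow: which data rates keep the error bounded, and how large must the error be at such a rate?

Li and Chong [1] propagate zonotopes for a continuous-time linear plant with unknown inputs. Their main result [1, Theorem 2] is that $N$ levels per coordinate keep the quantization error bounded if the entrywise absolute value of $e^{AT}$ has spectral radius below $N$. A related norm condition is used in [2] to obtain input-to-state stability. The exact threshold is given by the data-rate theorem [3], [4], [5]: it is the sum $h$ of the positive real parts of the eigenvalues. A fixed alphabet can approach it by serving the modes in turn, see [6].

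Less is known about the error at rate $h+\delta$. A Brunn–Minkowski argument [5] gives a lower bound of order $1/\delta$, which is tight for scalar plants. Box recursions such as those in [1], [4] treat the error of each coordinate of a Jordan chain as a disturbance for the next, and lose a factor $1/\delta$ per coordinate. Trade-offs between rate and performance are available for stochastic noise with variable-length codes [7], and for $H_\infty$ control without process noise [8]. Entropy bounds at a prescribed accuracy appear in [9]. We know of no earlier work that determines the growth of the worst-case error as $\delta\to0$ for general multidimensional plants.

In this paper, we obtain the following for detectable, non-Hurwitz plants and a fixed alphabet. The lower bounds also require controllability from the unknown inputs.

1. A polytope-based scheme in which unstable Jordan blocks cost only a power of $\ln(1/\delta)$.
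2. A lower bound for all schemes with the same power of $\delta$. The bounds agree up to constants if the unstable eigenvalues are semisimple, or if some imaginary-axis eigenvalue is not.
3. A lower bound for schemes with convex cells that also matches the logarithm, up to a power of $\ln\ln(1/\delta)$.

Several ingredients are borrowed. The local observer is as in [1], the rotating Jordan coordinates come from [4], and the volume recursion comes from [5]. Overlapping cells are the usual protection against imprecise comparisons in A/D conversion [10]. Our weighting of cells resembles state splitting in constrained coding [11]. Our packing argument extends the one given for a single integrator in [9].

Section II collects preliminaries, and Section III states the problem and the main theorem. Section IV presents the scheme. Section V proves the lower bounds and compares the result with [1]. Sections VI and VII contain examples and conclusions.

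## II. Preliminaries

### A. Notations

- $|\cdot|$ is the infinity norm and $\|\cdot\|$ the Euclidean norm. For matrices they denote the induced norms.
- $\mathbf e_i$ is the $i$-th basis vector, and $\oplus$ is the Minkowski sum.
- $c$ and $C$ are positive constants that may change from line to line. They depend on the plant, the input and initial bounds, and the alphabet size, but not on $\delta$ or on time.
- $f\asymp g$ means $cg\le f\le Cg$.

### B. Set representations

Our quantization regions are boxes with slightly tilted faces. The next lemma is proved in Appendix A.

**Lemma 1.** Let $P\subset\mathbb R^r$ be a nonempty compact set defined by the $2r$ constraints $\phi_i^-(\zeta)\le\zeta_i\le\phi_i^+(\zeta)$, where $\phi_i^\pm$ is affine, independent of $\zeta_i$, and $\eta$-Lipschitz for $|\cdot|$. Let $\prod_i[\underline\zeta_i,\overline\zeta_i]$ be the bounding box of $P$, and let $D$ be its longest side. Suppose every side exceeds $2\eta D$. Then:

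1. $P$ contains $\prod_i[\underline\zeta_i+\eta D,\ \overline\zeta_i-\eta D]$.
2. Each constraint holds with equality somewhere on $P$.
3. Suppose we impose a constant lower bound on $\zeta_i$, a constant upper bound, or both in increasing order, with values in $(\underline\zeta_i+\eta D,\overline\zeta_i-\eta D)$. Then the corresponding old constraints become redundant.

### C. Normal form

Write $A=A_1+A_2$, where $A_2$ acts as $\mathrm i\operatorname{Im}\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$. The two summands are real and commute. The matrix $A_1$ has real spectrum and the same block sizes as $A$.

Let $\Theta(t)=\Theta_0e^{-A_2t}$, where $\Theta_0$ brings $A_1$ to Jordan form. Both $\Theta(t)$ and its inverse are bounded in $t$. The change of variables $\Theta(t)$ turns the drift $A$ into $\operatorname{diag}(A_+,A_0,A_-)$, whose parts have positive, zero and negative eigenvalues, respectively.

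Write $A_+=\Sigma+Z\in\mathbb R^{r\times r}$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $Z$ is the upper shift on each block. Give the coordinates of a block of size $m$ the *grades* $0,1,\dots,m-1$, in order, and let $g_i$ be the grade of coordinate $i$. If the blocks of $A_+$ have sizes $m_1,m_2,\dots$, set
$$h:=\sum_{i=1}^r\sigma_i,\qquad \mu:=\frac1r\sum_{i=1}^r g_i=\frac{\sum_{b\ge1} m_b(m_b-1)}{2\sum_{b\ge1} m_b},$$
with $h=\mu=0$ if $r=0$. Let $m_0$ be the largest block size of $A_0$, or $0$ if there is no such block.

## III. Problem setup and approach

### A. Setup and plant

As in [1], the plant is
$$\dot x=Ax+Bu+Ed,\qquad y=Hx,\qquad x\in\mathbb R^n. \tag{1}$$
The data $(x(0),u,d)$ are *admissible* if $u,d$ are measurable, $|x(0)-x_c|\le x_b$, $|Bu(t)|\le u_b$ and $|Ed(t)|\le d_b$. The center $x_c$ and the positive bounds $x_b,u_b,d_b$ are known.

**Assumption 1.** The pair $(A,H)$ is detectable and $A$ is not Hurwitz.

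A Hurwitz plant needs no communication for a bounded error. The next assumption is used only for the lower bounds.

**Assumption 2.** The pair $(A,[B\ E])$ is controllable.

### B. Local observer

Choose $K_o$ so that $A+K_oH$ is Hurwitz, and run
$$\dot{\hat x}=A\hat x+Bu+K_o(H\hat x-y),\qquad \hat x(0)=x_c.$$
Then $|x-\hat x|\le C$. Hence $z:=\Theta(t)(\hat x-e^{At}x_c)$ satisfies
$$\dot z=\operatorname{diag}(A_+,A_0,A_-)z+w,\qquad z(0)=0,\qquad |w|\le\bar w, \tag{2}$$
for a constant $\bar w$. To estimate $x$, it suffices to estimate $z$.

### C. Transmission times and schemes

Fix an integer $M\ge2$. At $t_k=kT$ the encoder sends one of $M$ symbols, chosen as a function of $(u,y)$ on $[0,t_k]$. The remote estimate $\check x(t)$ is a function of $t$ and of the symbols sent so far. We call such a pair of rules a *scheme*. The rate in nats per unit time and its excess are
$$R=\frac{\ln M}{T},\qquad \delta=R-h.$$
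We vary $\delta$ by varying $T$.

A scheme is *convex* if, for each finite string of symbols, the admissible data that produce it form a convex set. Any scheme that quantizes $\hat x(t_k)$ with convex cells determined by the past symbols is convex. This includes both schemes of [1].

### D. Objective and approach

The *ultimate error* of a scheme is $\limsup_{t\to\infty}\sup|x(t)-\check x(t)|$, where the supremum is over admissible data. Let $\mathcal E(\delta)$ be its infimum over all schemes, and $\mathcal E_c(\delta)$ its infimum over convex schemes. Put $J:=\ln(1/\delta)$.

**Theorem 1.** Consider the plant (1) under Assumption 1, with $M\ge2$ fixed. There are $c,C,\delta_0>0$ such that the following hold.

(i) For every $\delta>0$ there is a convex scheme with bounded error. If $\delta\le\delta_0$, then for all admissible data and all $t\ge0$ it satisfies
$$|x(t)-\check x(t)|\le C\left(\delta^{-m_0}+\delta^{-1}J^{\mu}\right).$$

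(ii) Under Assumption 2, $\mathcal E(\delta)\ge c\,\delta^{-\max\{1,m_0\}}$ for $0<\delta\le\delta_0$.

(iii) Under Assumption 2, $\mathcal E_c(\delta)\ge c\,\delta^{-1}J^{\mu}(\ln J)^{-C}$ for $0<\delta\le\delta_0$.

The first sentence of (i) recovers the known threshold. The contribution lies in the orders of growth.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\delta\downarrow0$. If $\mu=0$ or $m_0\ge2$, then
$$\mathcal E(\delta)\asymp\mathcal E_c(\delta)\asymp\delta^{-\max\{1,m_0\}}.$$
Otherwise, $\mathcal E(\delta)=\delta^{-1+o(1)}$ and $\mathcal E_c(\delta)=\delta^{-1}J^{\mu+o(1)}$.

Enclosing a sheared box in a new box wastes volume, so our scheme never does it. Instead, we cut the exact image of the region into overlapping slabs. The overlap keeps the trajectory away from each new face, and the unstable dynamics amplify this distance. Every face is therefore discarded within $O(J)$ steps, which limits the shear it can accumulate.

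## IV. Polytope-based dynamic quantization

### A. Update law for the unstable modes

Suppose $h>0$ and $\delta\le1$. We sample the unstable part $z_+$ of (2) with period $\Delta$, where
$$\Delta:=\frac{\ln M}{h+\delta/2},\qquad F:=e^{A_+\Delta},\qquad \varepsilon:=\frac{\delta\Delta}{2}\asymp\delta.$$
Thus $\det F=Me^{-\varepsilon}$. Define
$$\xi(t):=z_+(t)+\int_0^\infty e^{-A_+s}w_+(t+s)\,ds.$$
Then $\dot\xi=A_+\xi$ and $|\xi-z_+|\le\omega$ for a constant $\omega>0$. So $\xi_k:=\xi(k\Delta)$ obeys $\xi_{k+1}=F\xi_k$, and the encoder knows it to within $\omega$.

Both sides store a region
$$P_k=\{z\in\mathbb R^r:\ (F^{-\nu_i^-}z)_i\ge c_i^-,\ \ (F^{-\nu_i^+}z)_i\le c_i^+,\ \ i=1,\dots,r\}. \tag{3}$$
They also store three kinds of *labels*:

- the ages $\nu_i^\pm$ of the constraints;
- the number $b_i$ of steps since direction $i$ was last cut;
- an aspect parameter $a$.

Let $\ell_i$ be the sides of the bounding box of $P_k$. Define the constants
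$$\mathbf p:=\frac{(\sigma_1,\dots,\sigma_r)}h,\qquad \alpha:=\frac{\min_i \mathbf p_i}{\sqrt r},\qquad Q:=\frac2\alpha+2,\qquad b^*:=\frac{4Q}\alpha.$$
For parameters $K,\theta,\beta,L$ fixed below, define the weight of the labels and the prescribed volume by
$$f:=\theta a^r+\sum_{i,\pm}(K+\nu_i^\pm)^r\,2^{-b_i/(2b^*)},\qquad V(f):=L^r(1-\beta\varepsilon f).$$
Regions with old faces are thus slightly smaller. The volume held back pays for the larger relative overlap that these elongated regions need.

Initially all $\nu_i^\pm$ and $b_i$ are zero and $a=K^2$. The region $P_0$ is the box centered at $0$ that has volume $V(f)$ and all $a^{g_i}\ell_i$ equal. Step $k$ is as follows.

1. **Direction.** Take the first index $i$ that maximizes $a^{g_i}\ell_i$. The region will be covered by $M$ consecutive slabs, cut perpendicular to axis $i$. Slab $1$ keeps the old lower constraint in this direction, and slab $M$ keeps the old upper one. Every other end is a new constraint of age $0$.

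2. **Labels.** For each slab $s$, increase all ages by one, set $b_i$ to $0$, and increase the other $b_j$ by one. Replace $a$ by
$$a_s:=\max\{(1-1/K)a,\ K(K+\nu_{\max})\},$$
where $\nu_{\max}$ is the largest updated age. The resulting weight $f_s$ does not depend on the positions of the cuts.

3. **Cuts.** Place the cuts so that slab $s$ has volume $V(f_s)/\det F$ and the $M-1$ overlaps of consecutive slabs have equal volumes.

4. **Encoding.** The midpoints of the overlaps divide the $i$-th axis into $M$ intervals. Send the index $s$ of the interval that contains the $i$-th coordinate of $z_+(k\Delta)$, resolving ties downward. Let $P_{k+1}$ be the image of slab $s$ under $F$.

By construction, the labels always satisfy
$$a\ge K(K+\nu_{\max}),\qquad |a_s/a-1|\le1/K. \tag{4}$$

An old face survives a cut in its own direction in only one of the $M$ slabs. This gives the following contraction, proved in Appendix B.

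**Lemma 2.** Suppose $(1+1/K)^r2^{-1/(2b^*)}<1$. There are $\theta>0$, $\rho\in(0,1)$ and $C_0>0$, independent of $\delta$ and $L$, such that
$$\frac1M\sum_{s=1}^Mf_s\le\rho f+C_0$$
whenever all $b_j\le b^*$.

We use this $\theta$ and set $\beta:=1/(2C_0)$.

### B. Containment and size of the region

**Proposition 1.** There are constants $K,C_1$ such that, with $L=C_1/\varepsilon$ and $\delta$ sufficiently small, the update law is well defined, $\xi_k\in P_k$, and $\operatorname{diam}P_k\le C\delta^{-1}J^\mu$ for all $k$.

*Proof.* Let $\nu^*$ be the largest integer $\nu$ with $|F^{-\nu}|\ge\varepsilon^2$, so that $\nu^*=O(J)$. Let $\psi$ be the vector $(\log_M(a^{g_j}\ell_j))_j$ with its mean subtracted. We prove by induction on $k$ that $P_k$ has the form (3) and that:

- (a) $\operatorname{vol}P_k=V(f)$;
- (b) $\|\psi\|\le Q$ and all $b_j\le b^*$;
- (c) $\xi_k$ satisfies every inequality in (3) with slack at least $\omega$;
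- (d) all ages are at most $\nu^*$.

We choose $K$ first, then $C_1$, and finally take $\delta$ small. The claims hold at $k=0$, because $\psi=0$, $|\xi_0|\le\omega$, and the sides of $P_0$ are at least $cL$. Assume they hold up to step $k$.

*Volumes.* By (d), $a$ and $a_s$ are $O(J)$, and $f$ and $f_s$ are $O(J^r)$. Each slab is therefore assigned the volume $(1+o(1))\operatorname{vol}P_k/M$, uniformly in $k$ as $\delta\to0$. By Lemma 2, the total overlap volume is
$$X:=\sum_s\frac{V(f_s)}{\det F}-V(f)\ \ge\ L^r\left[\varepsilon+\beta\varepsilon\big(f-e^\varepsilon\rho f-e^\varepsilon C_0\big)\right]\ \ge\ c\,\varepsilon fL^r. \tag{5}$$
The last inequality uses $\beta e^\varepsilon C_0\le1$ and $e^\varepsilon\rho\le(1+\rho)/2$. Since $X>0$ and $X=o(L^r)$, the cuts in step 3 exist, and (a) holds at $k+1$.

*Shape.* In the coordinates $\zeta_j=a^{g_j}z_j$, the matrix $Z$ becomes $Z/a$. A constraint of age $\nu$ then bounds $(e^{-\nu\Delta Z/a}\zeta)_j$. By (4), it has the form in Lemma 1 with $\eta=e^{\Delta/K}-1$. By (b), the scaled sides differ by a factor of at most $M^{2Q}$, which does not depend on $K$. So Lemma 1 applies when $K$ is large.

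Write $\approx$ for equality up to a factor $1+O(1/K)+o(1)$. Comparing $P_k$ with its inner box and its bounding box gives $\operatorname{vol}P_k\approx\prod_j\ell_j$. The same comparison shows that both ends of the $s$-th overlap lie at the fraction $s/M+O(1/K)+o(1)$ of side $i$.

Hence Lemma 1(3) allows the old constraints to be replaced, and $P_{k+1}$ has the form (3). By Lemma 1(1), each slab has $i$-th side $\approx\ell_i/M$ and $j$-th side $\approx\ell_j$ for $j\ne i$.

By (4), applying $F$ and replacing $a$ by $a_s$ acts on the scaled coordinates as $e^{\Sigma\Delta}(I+O(1/K))$. Also $e^{\sigma_j\Delta}\approx M^{\mathbf p_j}$. For $K$ large and $\delta$ small, the next value of $\psi$ therefore satisfies
$$\|\psi^+-(\psi+\mathbf p-\mathbf e_i)\|\le\alpha/2. \tag{6}$$

Since $\psi_i$ is the largest entry of the zero-mean vector $\psi$,
$$\psi_i-\langle\mathbf p,\psi\rangle=\sum_j\mathbf p_j(\psi_i-\psi_j)\ge(\min_j\mathbf p_j)\,|\psi|\ge\alpha\|\psi\|.$$
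It follows that
$$\|\psi+\mathbf p-\mathbf e_i\|^2\le\|\psi\|^2-2\alpha\|\psi\|+2.$$
If $\|\psi\|\ge2/\alpha$, the right side is at most $(\|\psi\|-\alpha/2)^2$. Otherwise, $\|\psi+\mathbf p-\mathbf e_i\|\le2/\alpha+\sqrt2$. In both cases (6) gives $\|\psi^+\|\le Q$.

By (6), the entry of $\psi$ for an uncut direction grows by at least $\alpha/2$ per step. It stays in $[-Q,Q]$, so $b_j\le b^*$. This proves (b).

Now (a) and (b) give $a^{g_j}\ell_j\asymp\big(\prod_l a^{g_l}\ell_l\big)^{1/r}\asymp a^\mu L$. Thus, at steps $k$ and $k+1$,
$$cLa^{-r}\le\ell_j\le CLa^\mu. \tag{7}$$

*Slack.* By (5), (7) and $f\ge\theta a^r$, each overlap has width at least
$$\frac{X}{(M-1)\prod_{j\ne i}\ell_j}\ge c\,\varepsilon f\ell_i\ge c'\varepsilon L,$$
where $c'$ does not depend on $L$ or $\delta$. Take $C_1=4\omega/c'$. The measured coordinate is then at least $2\omega$ inside each new face of the chosen slab, so $\xi_k$ has slack at least $\omega$ there. Applying $F$ and increasing the ages leaves every slack in (3) unchanged. This proves (c).

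*Ages.* By (7), $\operatorname{diam}P_{k+1}\le C\varepsilon^{-1}J^\mu\le\omega\varepsilon^{-2}$. Consider a constraint of age $\nu$. It has slack at least $\omega$ at $\xi_{k+1}$, and by Lemma 1(2) it is tight at some point of $P_{k+1}$. Hence
$$\omega\le|F^{-\nu}|\operatorname{diam}P_{k+1}\le|F^{-\nu}|\,\omega\varepsilon^{-2},$$
which forces $\nu\le\nu^*$. This proves (d), and (7) gives the diameter bound. ∎

**Remark 1.** If $\mu=0$, then $F$ is diagonal and each $P_k$ is a box. In the original coordinates it is a zonotope with $r$ generators.

### C. Remaining modes and the reconstructor

*Proof of Theorem 1(i).* Let $\delta\le\delta_0$, where $\delta_0$ is small enough for Proposition 1. For a larger $\delta$, use the design for $\delta_0$. The stable part of (2) is bounded, so we estimate it by zero.

*Imaginary-axis modes.* Put $\Delta_0=2\ln M/\delta$ and $\tau=n\Delta_0\ge1$. To a coordinate $i$ of grade $g$ in a block of $A_0$ of size $m$, assign the bound $L_i=\bar w(4\tau)^{m-g}$.

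The encoder runs $\dot{\tilde z}=A_0\tilde z$ from $\tilde z(0)=0$, and visits these coordinates cyclically, one every $\Delta_0$ time units. At a visit it sends the sign of $z_i-\tilde z_i$, counting zero as positive, and moves $\tilde z_i$ by $L_i/2$ in that direction.

We claim that $|z_i-\tilde z_i|\le L_i$ at all times. Use downward induction on the grade. Between visits, the error changes at a speed of at most $L_i/(4\tau)+\bar w\le L_i/(2\tau)$, so it changes by at most $L_i/2$. Each visit reduces an error of at most $L_i$ to at most $L_i/2$. The initial error is zero, so the claim follows.

*Sharing the channel.* Place the symbols of the two streams in a first-in-first-out queue, and send a fixed symbol when the queue is empty. The order is deterministic, so the decoder knows which stream each symbol belongs to. Since $1/\Delta+1/\Delta_0\le1/T$, at most $t/T+2$ symbols arrive in any interval of length $t$. Each symbol therefore waits at most $2T$, which is at most twice the period of its stream.

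*Reconstruction.* At time $t$ the decoder knows some $P_k$ with $|t-k\Delta|\le3\Delta$. It propagates a point of this region by $e^{A_+(t-k\Delta)}$. By Proposition 1, this estimates $z_+(t)$ to within $C\delta^{-1}J^\mu$.

The decoder also knows $\tilde z$ at time $\max\{0,t-2T\}$ and propagates it by $A_0$. The bounds $L_i$ and $T\le\tau$ show that the resulting error is at most $C\tau^{m_0}\le C\delta^{-m_0}$. Inverting the change of variables in (2) gives the stated bound.

Finally, each symbol results from comparing an affine function of the data with thresholds fixed by earlier symbols. The scheme is therefore convex. ∎

## V. Lower bounds

In this section Assumption 2 holds, $\delta$ is small, and a scheme with ultimate error less than $\bar e<\infty$ is given. Choose $t_*$ so that its error is at most $\bar e$ for all $t\ge t_*$.

### A. Arbitrary schemes

*Proof of Theorem 1(ii).* Since $A$ is not Hurwitz, $h>0$ or $m_0\ge1$. We prove a bound for each case.

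*Unstable modes.* Suppose $h>0$. We follow the volume argument of [5]. For a string $\mathbf s=(s_0,\dots,s_k)$ with $t_k\ge t_*$, let $S_{\mathbf s}\subset\mathbb R^r$ be the closure of the set of unstable parts of $\Theta(t_k)x(t_k)$ compatible with $\mathbf s$. Its diameter is at most $C\bar e$. With $\Lambda=e^{A_+T}$,
$$\Lambda S_{\mathbf s}\oplus W_k=\bigcup_{s=1}^MS_{\mathbf ss},\qquad\det\Lambda=Me^{-\delta T}, \tag{8}$$
where $W_k$ is the set of contributions of admissible inputs on $[t_k,t_{k+1}]$.

The period $T$ stays in a compact subinterval of $(0,\infty)$. By controllability, $W_k$ therefore lies between two balls about $0$ with radii $c$ and $C$.

Let $V_*$ be the supremum of the volumes of the sets $S_{\mathbf s}$. Applying the Brunn–Minkowski inequality to (8) gives $V_*^{1/r}\ge e^{-\delta T/r}V_*^{1/r}+c$. Hence
$$C\bar e\ge V_*^{1/r}\ge c/\delta. \tag{9}$$

*Imaginary-axis modes.* Suppose $m_0\ge1$. Write the minimal polynomial of $A$ as $q(s)=(s-\lambda)^{m_0}q_1(s)$, with $\operatorname{Re}\lambda=0$. The matrix $\Psi(s)=q(s)(sI-A)^{-1}$ is polynomial in $s$, and
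$$\Psi(\lambda)=(A-\lambda I)^{m_0-1}q_1(A)\ne0.$$
This matrix commutes with $A$, so controllability gives a column $b$ of $[B\ E]$ with $\Psi(\lambda)b\ne0$. The vector $\Psi(\lambda)b$ is an eigenvector for $\lambda$.

Fix a smooth function $\chi$ supported in $(0,1)$ and equal to $1$ near $1/2$. For $\tau\ge1$, put $\varphi(t)=\tau^{m_0}e^{\lambda t}\chi(t/\tau)$. Then $x=\Psi(d/dt)\,b\varphi$ solves $\dot x=Ax+bv$ with the input
$$v=q(d/dt)\varphi=q_1(d/dt)\big[e^{\lambda t}\chi^{(m_0)}(t/\tau)\big].$$
This input is bounded uniformly in $\tau$, while $x(\tau/2)=\tau^{m_0}e^{\lambda\tau/2}\Psi(\lambda)b$.

Take the real or the imaginary part and multiply by a small constant. We obtain a *pulse*: a trajectory with admissible input that vanishes outside $[0,\tau]$. Its value at $\tau/2$ lies in the center subspace of $A$ and has norm at least $c\tau^{m_0}$. Choose $\tau=C\max\{1,\bar e\}^{1/m_0}$, so that this value is at distance more than $2\bar e$ from the unstable subspace.

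Let $t=t_*+l\tau$, with $l$ a positive integer. By comparing volumes, we find at least $c_{\bar e}e^{ht}$ admissible initial states that differ only in the unstable subspace and whose free responses are more than $2\bar e$ apart at time $t$. Here $c_{\bar e}>0$ does not depend on $l$. If $h=0$, we take a single initial state.

To each free response, add or omit a pulse in each of the $l$ consecutive intervals of length $\tau$ after $t_*$. Any two of the resulting trajectories differ by more than $2\bar e$ somewhere in $[t_*,t]$, so they produce different strings. Thus
$$M^{t/T+1}\ge c_{\bar e}\,2^le^{ht}.$$
Letting $l\to\infty$ gives $\delta\ge(\ln2)/\tau$. For small $\delta$, this means $\bar e\ge c\,\delta^{-m_0}$. ∎

### B. Convex schemes

Near the data-rate limit, the sets $S_{\mathbf s}$ must almost tile. If they are convex, one of them is close to a polytope with few vertices. The Jordan dynamics sharpen one of its corners, and a cell inside that corner can keep its volume only by being long.

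*Proof of Theorem 1(iii).* If $\mu=0$, the claim follows from (ii). Assume $\mu>0$, so that $h>0$. The sets $S_{\mathbf s}$ are now convex. Distances in this proof are Euclidean.

Rescale so that $V_*=1$. By (9), each $W_k$ lies within $C\delta$ of the origin, and each $S_{\mathbf s}$ has diameter at most $\kappa:=C\delta\bar e$. Note that $\kappa\ge c$. We must show $\kappa\ge cJ^\mu(\ln J)^{-C}$, so we may assume $\kappa\le J^r$.

*Step 1: the sets almost tile.* Choose a set $S=S_{\mathbf s}$ of volume at least $1-\delta$. Its *descendants of depth $j$* are the $M^j$ sets obtained by appending $j$ symbols to $\mathbf s$. Each has volume at most $1$, and together they cover $\Lambda^jS$. For $j\le J/(3\ln M)$,
$$\operatorname{vol}\Lambda^jS\ge M^j(1-\delta)e^{-\delta Tj}\ge M^j-\sqrt\delta.$$
At these depths, every descendant therefore has volume at least $1/2$, and two descendants of equal depth overlap in volume at most $\sqrt\delta$. By John's ellipsoid theorem, each contains a ball of radius $\varrho:=c\kappa^{1-r}\ge J^{-C}$.

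The *pullback* of a descendant of depth $j$ is its image under $\Lambda^{-j}$. By (8), each pullback is covered by the pullbacks of its children. Since $\sum_j\|\Lambda^{-j}\|\le C$, it also lies within $C\delta$ of the pullback of each of its ancestors.

*Step 2: a polytope with few vertices.* Choose $j_0=O(\ln J)$ with $\|\Lambda^{-j_0}\|\kappa<\varrho$. Let $U$ be a pullback of depth $j_0$ that contains the center of the ball in $S$. Then $U\subset\operatorname{int}S$, and $U$ contains a ball of radius $\varrho'\ge J^{-C}$.

Consider a descendant on the path to $U$, at a depth between $1$ and $j_0$, and one of its siblings. Shrink each by the factor $1-\delta^{1/(3r)}$ about the center of its ball. The shrunken sets are disjoint. Otherwise the original sets would share a ball of radius $\delta^{1/(3r)}\varrho$, whose volume exceeds $\sqrt\delta$.

Separate the shrunken sets by a hyperplane and pull it back. With $\gamma=\delta^{1/(4r)}$, this gives an affine function $\phi$ with unit gradient such that $\phi\le\gamma$ on $U$ and $\phi>-\gamma$ on the pullback of the sibling. Let $P$ be the intersection of the half-spaces $\{\phi\le-\gamma\}$ over all such pairs. There are at most $Mj_0$ of them.

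A point of $P\cap S$ lies in none of the pulled-back siblings. By induction along the path, it lies in $U$.

Conversely, shrinking $U$ by the factor $1-2\gamma/\varrho'$ about the center of its ball maps it into $P$, since every image point has a ball of radius $2\gamma$ inside $U$. So $P$ meets $U$, and every point of $U$ is within $\delta^{1/(5r)}$ of $P$.

The set $P$ is convex, meets $S$ and misses $\partial S$. Hence $P\subset U$. It is a polytope with $n_0\le(Mj_0)^r\le(\ln J)^C$ vertices.

*Step 3: a sharp corner.* Choose a constant $c_1\in(0,1/(3\ln M)]$ such that $\|\Lambda\|^{c_1J}\le\delta^{-1/(10r)}$.

Let $\mathbf d$ be a difference of two vertices of $P$. In each block, the grade-$0$ coordinate of $e^{Zt}\mathbf d$ is a polynomial in $t$, and the grade-$g$ coordinate is its $g$-th derivative. Over all $\mathbf d$ and all blocks, the nonzero grade-$0$ polynomials have at most $rn_0^2$ complex roots. So there is an integer $j\in[j_0,c_1J]$ such that $jT$ is at distance at least $J':=cJ/n_0^2$ from every root.

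At such a point, each of these polynomials $p$ satisfies $|p^{(g)}|\le(r/J')^g|p|$. The factor $e^{\Sigma t}$ is scalar on each block. Hence every difference $\mathbf d$ of two vertices of $\Lambda^jP$ satisfies
$$|\mathbf d_i|\le C(J')^{-g_i}\|\mathbf d^0\|,$$
where $\mathbf d^0$ is the projection of $\mathbf d$ onto the grade-$0$ coordinates.

Choose a unit vector $\mathbf u$ in those coordinates with $|\langle\mathbf u,\mathbf d\rangle|\ge c\|\mathbf d^0\|/n_0^2$ for all these differences. For small $c$, a uniformly random unit vector has this property with positive probability, by a union bound. Let $v$ be a vertex of $\Lambda^jP$ that maximizes $\langle\mathbf u,\cdot\rangle$. Then
$$|v_i-z_i|\le Cn_0^2(J')^{-g_i}\langle\mathbf u,v-z\rangle \tag{10}$$
for every vertex $z$. By convexity, (10) holds for all $z\in\Lambda^jP$.

*Step 4: the cell in the corner.* Since $P\subset U$, the point $v$ lies in a descendant $S'$ of depth $j$ whose string extends that of $U$. Every point of $S'$ is within $\kappa$ of $v$. Its distance from $\Lambda^jP$ is at most
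$$\|\Lambda^j\|\big(C\delta+\delta^{1/(5r)}\big)\le C\delta^{1/(10r)},$$
which is smaller than any fixed power of $1/J$ for small $\delta$. By (10), $S'$ lies in a box with sides $Cn_0^2\kappa(J')^{-g_i}$. Since $\sum_ig_i=r\mu$,
$$\tfrac12\le\operatorname{vol}S'\le(Cn_0^2\kappa)^r(J')^{-r\mu}.$$
Therefore $\kappa\ge cJ^\mu n_0^{-2-2\mu}\ge cJ^\mu(\ln J)^{-C}$. ∎

### C. Comparison

The zonotopic scheme of [1] uses $M=N^n$ symbols. It requires the spectral radius of $\bar\Lambda$, the entrywise absolute value of $e^{AT}$, to be below $N$. This radius is at least $e^{\sigma_{\max}T}$, where $\sigma_{\max}$ is the largest real part of an eigenvalue. The condition therefore implies $R>n\sigma_{\max}\ge h$. So Theorem 1(i) covers every non-Hurwitz plant and every channel covered by [1, Theorem 2].

For a single real Jordan block of size $m$ with eigenvalue $\sigma>0$, the two thresholds agree but the error bounds do not. The bound generated by the recursion in [1] converges to a positive multiple of $(NI-e^{AT})^{-1}\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Since $N-e^{\sigma T}\asymp\delta$, its first entry has order $\delta^{-m}$. Theorem 1 gives $\delta^{-1}J^{(m-1)/2}$.

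## VI. Examples

The table evaluates Corollary 1 for four plants that satisfy Assumptions 1 and 2, with $\sigma>0$.

| Drift matrix | Rate that [1] must exceed | $h$ | Order of $\mathcal E_c(\delta)$ |
|---|---|---|---|
| $\operatorname{diag}(1,2)$ | $4$ | $3$ | $\delta^{-1}$ |
| Block of size $m$ at $\sigma$ | $m\sigma$ | $m\sigma$ | $\delta^{-1}J^{(m-1)/2+o(1)}$ |
| Block of size $2$ at $1$, simple eigenvalue $2$ | $6$ | $4$ | $\delta^{-1}J^{1/3+o(1)}$ |
| Eigenvalues $\pm\sigma$, block of size $2$ at $0$ | $4\sigma$ | $\sigma$ | $\delta^{-2}$ |

In the first and last rows, the order is optimal among all schemes. The last row describes a linearized frictionless inverted pendulum on a cart. The pendulum determines the minimal rate, while the cart determines the growth of the error.

## VII. Conclusions

For detectable, non-Hurwitz plants that are controllable from the unknown inputs, and for a fixed alphabet, the optimal worst-case error is $\delta^{-\max\{1,m_0\}+o(1)}$ near the data-rate limit. Unstable Jordan blocks contribute at most a power of a logarithm, and we have determined that power for convex schemes.

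Two gaps remain when $\mu>0$ and $m_0\le1$. The bounds for convex schemes differ by a power of $\ln\ln(1/\delta)$, and we do not know whether nonconvex cells can remove the logarithm. The constants have not been optimized and may be large.

## Appendix

### A. Proof of Lemma 1

Some point of $P$ has $\zeta_i=\underline\zeta_i$, and $\phi_i^-\le\underline\zeta_i$ at that point. Hence $\phi_i^-\le\underline\zeta_i+\eta D$ on the whole bounding box. In the same way, $\phi_i^+\ge\overline\zeta_i-\eta D$ there. This proves (1).

The line through the center of the box parallel to axis $i$ meets $P$ in a segment. On this segment, all constraints with index $j\ne i$ are strict. So the two constraints with index $i$ are tight at its respective ends, which proves (2).

In (3), the old constraints in question are strict on the entire new set, which is nonempty. If dropping them added a point, the segment joining that point to the new set would contain a point of the new set at which one of them is tight. This is a contradiction. ∎

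### B. Proof of Lemma 2

Write $f=\theta a^r+G$, and put $\rho_1=(1+1/K)^r2^{-1/(2b^*)}<1$.

A term of $G$ for an uncut direction is multiplied by at most $\rho_1$ in every slab. A term for the cut direction survives in exactly one slab. There it is multiplied by at most $\sqrt2(1+1/K)^r$, because $b_i\le b^*$. Its average multiplier is thus at most $(1+1/K)^r/\sqrt2\le\rho_1$. New constraints add at most $2(K+1)^r$ per slab. Hence
$$\frac1M\sum_sG_s\le\rho_1G+2(K+1)^r.$$

Before the update, $G\ge(K+\nu_{\max})^r/\sqrt2$. It follows that
$$a_s^r\le(1-1/K)^ra^r+\sqrt2\,(2K)^rG.$$
Choose $\theta>0$ so that $\rho_2:=\rho_1+\sqrt2(2K)^r\theta<1$. The lemma holds with $\rho=\max\{\rho_2,(1-1/K)^r\}$ and $C_0=2(K+1)^r$. ∎
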